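\documentclass[12pt, a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ston}[1]{\xrightarrow[n\to\infty]{#1}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the Davis--Pfaffel theorem]{A short proof of the
Davis--Pfaffel theorem on heavy-tailed sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the rows of a $p\times n$ matrix $\bX$ be independent copies of a stationary
process whose marginal is regularly varying with index $\alpha\in(0,2)$ and whose
sums of squares satisfy a large deviation condition. Davis and Pfaffel showed
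that the normalized eigenvalues of $\bX\bX^\T$ have a Poisson limit as
$p,n\to\infty$ with $p=O(n^\beta)$, where $\beta$ is restricted if $\alpha>1$. We
derive this theorem from Taylor's formula and one fractional moment bound. The
proof works for every $\beta>0$. Adding a single truncation removes the growth
condition altogether.
\end{abstract}

\keywords{Sample covariance matrix, regular variation, dependent entries, largest
eigenvalues, Poisson process, fractional moments}
\maketitle

\section{Introduction}

Principal component analysis summarizes $n$ observations of a $p$-dimensional
vector, arranged as the columns of a matrix $\bX$, through the leading eigenvalues
and eigenvectors of $\bX\bX^\T$. For heavy-tailed data in high dimension these
eigenvalues obey the laws of extreme value theory. Soshnikov \cite{Sos} and
Auffinger, Ben Arous and P\'ech\'e \cite{ABP} found Poisson limits for them when
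the entries of $\bX$ are independent and identically distributed (iid) and $p$ is
proportional to $n$.

Davis and Pfaffel \cite{DP} allow for dependence in time. They take the rows of
$\bX$ to be independent copies of a stationary process with tail index
$\alpha\in(0,2)$. Their main result, \cite[Theorem 2.1]{DP}, turns a large
deviation condition on one row into a Poisson limit for the eigenvalues, provided
that $p\to\infty$ and $p=O(n^\beta)$, with $\beta<\frac{2-\alpha}{\alpha-1}$ if
$\alpha>1$. They apply it to stochastic volatility and GARCH processes.

Most of the work behind this theorem lies in a result of Davis, Pfaffel and Stelzer
\cite[Proposition 3.3]{DPS}, which approximates $\bX\bX^\T$ by its diagonal in
spectral norm. Its proof truncates the products $X_{it}X_{jt}$, controls their
tails by a theorem of Embrechts and Goldie \cite{EG}, applies Karamata's theorem
and Potter's bounds, and distinguishes the cases $\alpha<1$, $\alpha=1$ and
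$\alpha>1$. Weyl's inequality and a further argument from \cite{DPS} then carry the
Poisson limit from the diagonal to the spectrum.

Later work on related models uses similar tools. Heiny and Mikosch prove diagonal
approximations for iid entries \cite{HM17} and for stochastic volatility fields
\cite{HM19}. In \cite[Section 4.1]{HM17} they bound the Frobenius norm of the
off-diagonal part, again through truncated products. Basrak, Cho, Heiny and Jung
\cite{BCHJ} treat $m$-dependent fields with $p$ proportional to $n$. For $\alpha<2$
they remove the small entries by Karamata's theorem and Weyl's inequality, and then
study the sparse matrix that remains.

The purpose of this note is to give a short and direct proof of
\cite[Theorem 2.1]{DP}. We keep the idea, taken from \cite{DPS}, of comparing the
eigenvalues with the diagonal, and as in \cite{HM17} we measure the error in the
Frobenius norm. Two changes shorten the argument. First, we estimate a moment of
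this norm of order slightly below $\alpha$. Such moments are finite and factorize
for independent variables, so we need neither truncation, nor Karamata's theorem,
nor the tail of a product. Second, we compare the Laplace functionals of the two
point processes by Taylor's formula. This step, a special case of a trace estimate
of Laptev and Safarov \cite{LS}, replaces both Weyl's inequality and the argument
that follows it.

Section \ref{sec main} contains the whole proof. It covers all $\alpha\in(0,2)$ and
all $\beta>0$ at once. In Section \ref{sec growth} we show that, under the same
tail and large deviation conditions, $p$ may tend to infinity at any rate. For iid
entries, wide ranges of growth rates were already covered by
\cite[Theorem 2]{DPS} and \cite{HM17}.

The few standard facts on regular variation and point processes that we use are
stated where they are needed. Our reference for them is Resnick \cite{Res}.

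\section{Poisson convergence of the eigenvalues}\label{sec main}

Let $(X_t)$ be strictly stationary with $P(|X_0|>x)=x^{-\alpha}L(x)$, where
$\alpha\in(0,2)$ and $L$ is slowly varying. Let $(a_n)$ be a normalizing sequence,
that is,
\begin{equation}\label{rv}
nP(|X_0|>a_nx)\ston{}x^{-\alpha},\qquad x>0.
\end{equation}
Every slowly varying function satisfies $L(x)=x^{o(1)}$ as $x\to\infty$
\cite[Proposition 0.8]{Res}. Hence
\begin{equation}\label{basic}
E|X_0|^r<\infty\quad\text{for }0<r<\alpha,
\qquad\text{and}\qquad a_n=n^{1/\alpha+o(1)}.
\end{equation}
This is all that the present section uses of regular variation. The tail balancing
condition assumed in \cite{DP} is not required.

Let $p=p_n\to\infty$, let $\bX=(X_{it})$ be a $p\times n$ matrix whose rows are
independent copies of $(X_1,\ldots,X_n)$, and let $\lambda_1,\ldots,\lambda_p$ be
the eigenvalues of $\bX\bX^\T$. We write $\eps_x$ for the unit mass at $x$ and
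consider point processes on $(0,\infty]$, so that points at zero are ignored. The
following is \cite[Theorem 2.1]{DP} without its restriction on $\beta$.

\begin{theorem}\label{main}
In the above setting, suppose that for some $b\geq0$
\begin{equation}\label{ld}
pP\Big(\sum_{t=1}^nX_t^2>a_{np}^2x\Big)\ston{}bx^{-\alpha/2},\qquad x>0,
\end{equation}
and that
\begin{equation}\label{growth}
p=O(n^\beta)\quad\text{for some }\beta>0.
\end{equation}
Then
\begin{equation}\label{result}
\sum_{i=1}^p\eps_{a_{np}^{-2}\lambda_i}\ston{D}
\sum_{i=1}^\infty\eps_{b^{2/\alpha}\Gamma_i^{-2/\alpha}},
\end{equation}
where $\Gamma_1<\Gamma_2<\ldots$ are the partial sums of iid standard exponential
random variables.
\end{theorem}

The limit is a Poisson process whose mean measure $\mu$ is given by
$\mu(x,\infty]=bx^{-\alpha/2}$; it has no points if $b=0$. Call
$f:[0,\infty]\to[0,\infty)$ a \emph{test function} if it is continuous and vanishes
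near zero. In terms of Laplace functionals \cite[Propositions 3.6 and 3.19]{Res},
\eqref{result} says that
\begin{equation}\label{laplace}
E\exp\Big(-\sum_{i=1}^pf(a_{np}^{-2}\lambda_i)\Big)\ston{}
\exp\Big(-\int(1-e^{-f})\,d\mu\Big)
\end{equation}
for every test function $f$. The test functions with compact support in
$(0,\infty)$ give the convergence on $(0,\infty)$ stated in \cite{DP}.

\begin{proof}
It suffices to prove \eqref{laplace} for test functions that are twice continuously
differentiable and constant near $\infty$. Indeed, if $f$ vanishes on $[0,2c]$ and
$\delta>0$, there are such functions $f_-\leq f\leq f_+$ with
$f_+-f_-\leq\delta\1_{(c,\infty]}$. Both sides of \eqref{laplace} decrease in $f$,
and the right-hand sides for $f_-$ and $f_+$ differ by at most
$\delta\mu(c,\infty]$. So fix a test function $f$ of this kind, and put
\[
S=a_{np}^{-2}\bX\bX^\T,\qquad \ell_k=a_{np}^{-2}\lambda_k,\qquad
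R_n=\sum_{i\neq j}S_{ij}^2 .
\]

\emph{Step 1: from the eigenvalues to the diagonal.}
Write $S=U\operatorname{diag}(\ell_1,\ldots,\ell_p)U^\T$ with $U$ orthogonal. For
each $i$, the probability measure $\sum_kU_{ik}^2\eps_{\ell_k}$ has mean $S_{ii}$
and variance $(S^2)_{ii}-S_{ii}^2=\sum_{j\neq i}S_{ij}^2$. Taylor's formula around
the mean therefore gives
\[
\Big|\sum_{k=1}^pU_{ik}^2f(\ell_k)-f(S_{ii})\Big|
\leq\tfrac12\|f''\|_\infty\sum_{j:\,j\neq i}S_{ij}^2 .
\]
Summing over $i$ and using $\sum_iU_{ik}^2=1$, we obtain
\begin{equation}\label{taylor}
\Big|\sum_{k=1}^pf(\ell_k)-\sum_{i=1}^pf(S_{ii})\Big|
\leq\tfrac12\|f''\|_\infty R_n .
\end{equation}

\emph{Step 2: $R_n\to0$ in probability.}
Let $0<r<2$ and $r\vee1=\max\{r,1\}$. The map $x\mapsto x^{r/2}$ is subadditive,
and $|\sum_{t=1}^ny_t|^r\leq n^{(r\vee1)-1}\sum_{t=1}^n|y_t|^r$ for all real $y_t$.
Since $X_{it}$ and $X_{jt}$ are independent for $i\neq j$,
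\begin{equation}\label{moment}
\begin{split}
ER_n^{r/2}
&\leq a_{np}^{-2r}\sum_{i\neq j}E\Big|\sum_{t=1}^nX_{it}X_{jt}\Big|^r\\
&\leq a_{np}^{-2r}\,p^2\,n^{r\vee1}\big(E|X_0|^r\big)^2
=n^{(r\vee1)-2}\Big(\frac{np\,E|X_0|^r}{a_{np}^{r}}\Big)^2 .
\end{split}
\end{equation}
For $r<\alpha$ the last fraction is $(np)^{1-r/\alpha+o(1)}$ by \eqref{basic}, so
\eqref{growth} yields
\[
ER_n^{r/2}\leq n^{\theta(r)+o(1)},\qquad
\theta(r)=(r\vee1)-2+2(1+\beta)(1-r/\alpha).
\]
As $r\uparrow\alpha$ we have $\theta(r)\to(\alpha\vee1)-2<0$. Hence
$ER_n^{r/2}\to0$ for some $r>0$, and $R_n\to0$ in probability.

\emph{Step 3: the diagonal.}
Let $g=1-e^{-f}$. Then $g(0)=0$, and $g'$ is continuous with compact support in
$(0,\infty)$. On this support $pP(S_{11}>x)$ is bounded uniformly in $n$, by
\eqref{ld} and monotonicity in $x$. Fubini's theorem, \eqref{ld} and bounded
convergence give
\[
pEg(S_{11})=\int_0^\infty g'(x)\,pP(S_{11}>x)\,dx\ston{}
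\int_0^\infty g'(x)\,\mu(x,\infty]\,dx=\int g\,d\mu .
\]
The $S_{ii}$ are iid and $p\to\infty$, so
\[
E\exp\Big(-\sum_{i=1}^pf(S_{ii})\Big)=\big(1-Eg(S_{11})\big)^p
\ston{}\exp\Big(-\int g\,d\mu\Big).
\]
By \eqref{taylor}, the left-hand side differs from that of \eqref{laplace} by at
most $E\min\{1,\|f''\|_\infty R_n\}$. This tends to zero by Step 2, which proves
\eqref{laplace}.
\end{proof}

\begin{remark}\label{order}
Let $\lambda_{(1)}\geq\ldots\geq\lambda_{(p)}$ be the ordered eigenvalues. Then
$a_{np}^{-2}\lambda_{(j)}\leq x$ exactly when fewer than $j$ of the $\ell_i$ lie in
$(x,\infty]$. By \eqref{result} these counts converge jointly for any finite set of
levels $x>0$. So, as noted in \cite{DP}, for each fixed $k$,
\[
a_{np}^{-2}(\lambda_{(1)},\ldots,\lambda_{(k)})\ston{D}
b^{2/\alpha}(\Gamma_1^{-2/\alpha},\ldots,\Gamma_k^{-2/\alpha}).
\]
\end{remark}

\begin{remark}
\begin{enumerate}
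\item Inequality \eqref{taylor} is the estimate of \cite{LS} for a projection of
rank one, summed over the coordinate directions. Step 3 is the classical Poisson
limit for iid triangular arrays \cite[Proposition 3.21]{Res}. We have included
their proofs so that the whole argument is on the page.
\item The restriction $\beta<\frac{2-\alpha}{\alpha-1}$ arises in \cite{DPS} because
H\"older's inequality is applied to all the products in one row of $S$, of which
there are about $np$. In \eqref{moment} it is applied only to the $n$ products in
one entry, while subadditivity handles the sum over $i$ and $j$ without any extra
factor.
\end{enumerate}
\end{remark}

\section{The case when $p$ grows at an arbitrary rate}\label{sec growth}

Condition \eqref{growth} served only to control the fraction in \eqref{moment}. If
the entries are truncated at a multiple of $a_{np}$ and $r$ is taken above $\alpha$,
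this fraction stays bounded however fast $p$ grows. Truncation at this scale,
combined with Karamata's theorem, is a familiar device; see for instance
\cite[Section 4]{BCHJ}. We use the following form of that theorem, which follows
from \cite[Theorem 0.6]{Res} by integration by parts: for $r>\alpha$,
\begin{equation}\label{karamata}
E\big(|X_0|^r\1_{\{|X_0|\leq x\}}\big)\sim
\frac{\alpha}{r-\alpha}\,x^rP(|X_0|>x),\qquad x\to\infty .
\end{equation}

\begin{theorem}\label{anyrate}
Let the rows of $\bX$ be independent copies of a strictly stationary process
satisfying \eqref{rv} with $\alpha\in(0,2)$. Let $p=p_n\to\infty$ be any sequence
for which \eqref{ld} holds with some $b\geq0$. Then \eqref{result} holds.
\end{theorem}

\begin{proof}
Only Step 2 used \eqref{growth}, so it is enough to show that $R_n\to0$ in
probability. Fix $r\in(\alpha\vee1,2)$ and $K>0$. Define $\bar R_n$ like $R_n$, but
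from the entries $X_{it}\1_{\{|X_{it}|\leq Ka_{np}\}}$. These are again identically
distributed, with independent rows, so \eqref{moment} applies to them. By
\eqref{karamata} and \eqref{rv}, the fraction in \eqref{moment} now converges to
$\frac{\alpha}{r-\alpha}K^{r-\alpha}$. Thus $E\bar R_n^{r/2}=O(n^{r-2})\to0$, and
for every $\delta>0$,
\[
P(R_n>\delta)\leq npP(|X_0|>Ka_{np})+P(\bar R_n>\delta)\ston{}K^{-\alpha}.
\]
Now let $K\to\infty$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The proof that $R_n\to0$ uses only that the rows are independent and that the
entries have a common distribution satisfying \eqref{rv} with $\alpha\in(0,2)$. The
spectral norm of $S-\operatorname{diag}(S)$ is at most $R_n^{1/2}$. Hence
\cite[Proposition 3.3]{DPS} also holds without its growth condition.
\item Under the assumptions of Theorem \ref{anyrate}, the argument of Remark
\ref{order} gives
\[
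P(\lambda_{(1)}\leq a_{np}^2x)\ston{}\exp(-bx^{-\alpha/2}),\qquad x>0.
\]
For $b=1$ this is the Fr\'echet limit in \cite[Theorem 5.1]{DP}. It is stated there
for $p=n^\kappa$ with $\kappa\geq1$, under additional conditions on the extremal
index and on $\sum_t|X_t|$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{10}

\bibitem{ABP}
A.~Auffinger, G.~Ben~Arous, and S.~P\'ech\'e.
Poisson convergence for the largest eigenvalues of heavy tailed random matrices.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45(3):589--610, 2009.

\bibitem{BCHJ}
B.~Basrak, Y.~Cho, J.~Heiny, and P.~Jung.
Extreme eigenvalue statistics of $m$-dependent heavy-tailed matrices.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57(4), 2021. arXiv:1910.08511.

\bibitem{DP}
R.~A. Davis and O.~Pfaffel.
Eigenvalues of sample covariance matrices of non-linear processes with infinite
variance. Preprint, 2012. arXiv:1211.5902.

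\bibitem{DPS}
R.~A. Davis, O.~Pfaffel, and R.~Stelzer.
Limit theory for the largest eigenvalues of sample covariance matrices with
heavy-tails. \emph{Stochastic Process. Appl.}, 124(1):18--50, 2014.
Numbering as in arXiv:1108.5464.

\bibitem{EG}
P.~Embrechts and C.~M. Goldie.
On closure and factorization properties of subexponential and related
distributions. \emph{J. Austral. Math. Soc. Ser. A}, 29:243--256, 1980.

\bibitem{HM17}
J.~Heiny and T.~Mikosch.
Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with
general growth rates: the iid case.
\emph{Stochastic Process. Appl.}, 127(7), 2017. arXiv:1608.06977.

\bibitem{HM19}
J.~Heiny and T.~Mikosch.
The eigenstructure of the sample covariance matrices of high-dimensional stochastic
volatility models with heavy tails. \emph{Bernoulli}, 25(4B):3590--3622, 2019.

\bibitem{LS}
A.~Laptev and Yu.~Safarov.
Szeg\H{o} type limit theorems. \emph{J. Funct. Anal.}, 138(2):544--559, 1996.

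\bibitem{Res}
S.~I. Resnick.
\emph{Extreme Values, Regular Variation and Point Processes}.
Springer, New York, 2008. Reprint of the 1987 original.

\bibitem{Sos}
A.~Soshnikov.
Poisson statistics for the largest eigenvalues in random matrix ensembles.
In \emph{Mathematical Physics of Quantum Mechanics}, Lecture Notes in Physics 690,
pages 351--364. Springer, Berlin, 2006.

\end{thebibliography}

\end{document}
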